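# ON THE MAXIMAL PREVALENCE OF REVERSE SHRINKAGE EFFECTS

Claude

*Autonomous unpublished manuscript*

A shrinkage estimate can move some components of the least-squares estimate away from the prior mean. We ask how often, and in how many components, a test can make this happen. Consider the posterior mean in the linear model with $p$ independent normal abilities and normal errors. For every loading matrix of full column rank, the number of affected components is stochastically dominated by the number of heads in $p-1$ tosses of a fair coin. This bound cannot be improved. For arbitrary error distributions it holds with $p$ tosses, and a counting version holds for least squares with penalties that are monotone in the absolute values of the coefficients. In the normal model we also find the exact worst case when shrinkage overshoot is counted as well, given the standard errors, and the exact worst case for two correlated abilities.

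Key words: reverse shrinkage, ridge regression, factor scores, stochastic order, polynomial method.

## 1. Introduction

Suppose that Anna takes a test of numerical and verbal intelligence, and that her maximum likelihood estimates (MLE) are 118 and 106. In the population, the two abilities are independent and normal with mean 100. Once this information is used, her estimates become 113 and 107 (the test is specified in Sect. 3). Her verbal score has thus been pushed away from the prior mean. Had her verbal MLE been 94 instead of 106, the estimates would have been 111 and 99, and nothing unusual would have happened.

Jordan (2023) called this effect *reverse shrinkage* and gave conditions under which some response vector produces it. His simulations showed that it is common: in a test with three orthogonal factors, about 38% of the simulated persons had an amplified component. This raises a question that neither existence theorems nor simulations answer. How high can such a figure be? Could an unfortunate choice of items affect almost every test taker, perhaps on almost every dimension?

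For independent normal abilities and normal errors, we give an exact answer. Let $N$ be the number of dimensions, out of $p$, on which the posterior mean of a randomly drawn test taker shows reverse shrinkage. For every loading matrix of full column rank, and at every test length,

$$P(N\ge m)\le 2^{1-p}\sum_{l=m}^{p-1}\binom{p-1}{l},\qquad m=1,\dots,p. \tag{1}$$

One sequence of tests with positive loadings approaches all of these bounds at once. The supremum of the prevalence $P(N\ge1)$ is therefore $1-2^{1-p}$, which is 50% for two dimensions and 75% for three. The supremum of $E(N)$ is $(p-1)/2$.

Earlier work has mainly asked whether the effect is possible. Chamberlain and Leamer (1976) studied where a matrix weighted average of prior mean and MLE can lie. Xie, Liu, Damaraju and Olson (2013) found a posterior estimate outside the range of prior and data in a clinical trial. Chen, Gong and Xie (2020) analyzed this "discrepant posterior phenomenon" for one linear function of a normal mean. They showed that it has positive probability unless prior and likelihood are suitably aligned, and evaluated the probability by simulation. We know of no earlier bound on the distribution of $N$ that is uniform over designs.

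Our proof compares a test taker with all of her mirror images, as we did for Anna. For $m=1$ it suffices to maximize a quadratic form over sign patterns. This device goes back to Bang (1951) and also yields the stable states of Hopfield (1982). It produces one good sign pattern and its negative, and the extension by Ambrus (2022) is likewise an existence statement. Inequality (1) requires counting the patterns with any given number of violations, under unequal probabilities. The lemma that does this is proved in the appendix, where we also credit its algebraic ingredients.

Section 2 proves (1) and treats other penalties, overshoot and correlated abilities. Section 3 gives numerical values, Sect. 4 a geometrical explanation, and Sect. 5 the consequences and limitations.

## 2. Theoretical Analysis

We use the model

$$y=X\beta+\epsilon,$$

where $X$ is a known $k\times p$ matrix of full column rank, $p\ge2$, and $\epsilon$ is independent of the ability vector $\beta$. Write

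$$V:=(X^TX)^{-1},\qquad b:=VX^Ty$$

for the inverse cross-product matrix and the least-squares estimate. Every positive definite $V$ arises from some design. Given a shrinkage estimate $\hat\beta$, put

$$R:=\{i: b_i(\hat\beta_i-b_i)>0\},\qquad N:=|R|.$$

Thus component $i$ shows reverse shrinkage if $\hat\beta_i>b_i>0$ or $\hat\beta_i<b_i<0$. This is the directional notion used in the theorems of Jordan (2023). His simulations use the somewhat wider criterion $|\hat\beta_i|>|b_i|$, which we treat in Sect. 2.3.

By the *normal model* we mean $\beta\sim N(0,I)$ and $\epsilon\sim N(0,I)$, scored by the posterior mean. This is a ridge estimate (Hoerl & Kennard, 1970):

$$\hat\beta=(X^TX+I)^{-1}X^Ty=(I+V)^{-1}b,\qquad b\sim N(0,I+V). \tag{2}$$

Unequal ability variances and any known nonsingular error covariance reduce to this case by rescaling the abilities and whitening $y$. All probabilities refer to drawing both $\beta$ and $\epsilon$.

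Let $T_n(m):=2^{-n}\sum_{l\ge m}\binom nl$. For $J\subseteq\{1,\dots,p\}$, let $x^J$ be the vector $x$ with the signs of the components in $J$ changed. If $x$ has no zero component, the $2^p$ vectors $x^J$ form its *sign class* $Q(x)$. For measurable $g\ge0$,

$$\int_{\mathbb R^p}g(x)\,dx=\int_{(0,\infty)^p}\sum_{x\in Q(r)}g(x)\,dr. \tag{3}$$

A function $\psi$ is *even* if $\psi(-x)=\psi(x)$. The following two lemmas are proved in the appendix.

**Lemma 1.** *Let $\psi$ map a sign class $Q$ into a totally ordered set. Suppose that each $x\in Q$ is assigned a set $R(x)\subseteq\{1,\dots,p\}$ such that*

$$\psi(x^J)>\psi(x)\quad\text{for every nonempty }J\subseteq R(x). \tag{4}$$

*Let the weight $\omega(x)\ge0$ be a nondecreasing function of $\psi(x)$. Then, for $m=1,\dots,p$,*

$$\sum_{x:\,|R(x)|\ge m}\omega(x)\le T_p(m)\sum_{x\in Q}\omega(x).$$

*If $\psi$ is even, $T_p(m)$ may be replaced by $T_{p-1}(m)$.*

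**Lemma 2.** *Let $\psi:\mathbb R^p\to\mathbb R$ be convex and differentiable. Let $Z$ have density $q(x)\exp(\psi(x))$, where $q$ depends only on $|x_1|,\dots,|x_p|$. The probability that $Z_i\,\partial_i\psi(Z)<0$ for at least $m$ indices $i$ is at most $T_p(m)$. If $\psi$ is even, it is at most $T_{p-1}(m)$.*

### 2.1. Case 1: Independent Normal Abilities

**Theorem 1.** *Let $\beta\sim N(0,I)$ and $\hat\beta=E(\beta\mid y)$. For every $X$ of full column rank and $m=1,\dots,p$, the following holds.*

*(a) If $\epsilon\sim N(0,I)$, then $P(N\ge m)\le T_{p-1}(m)$.*

*(b) For any distribution of $\epsilon$, $P(N\ge m)\le T_p(m)$.*

*Remark.* Part (a) is inequality (1). In (b) the errors may be dependent, skewed or heavy-tailed, and the posterior mean is computed under their actual distribution.

*Proof.* The estimation error $u:=b-\beta$ and the residual $a:=y-Xb$ are functions of $\epsilon$. Hence $\beta$ is independent of $(u,a)$. Observing $y$ is equivalent to observing $(b,a)$.

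Let $\nu_a$ be the conditional distribution of $u$ given $a$, and let $\phi$ be the $N(0,I)$ density. Given $a$, the density of $b$ is

$$\int\phi(x-u)\,\nu_a(du)=\phi(x)\exp(\psi_a(x)),$$

where

$$\psi_a(x):=\log\int\exp\left(x^Tu-\tfrac12\|u\|^2\right)\nu_a(du).$$

The last integrand is at most $\exp(\|x\|^2/2)$. So $\psi_a$ is the logarithm of an everywhere finite Laplace transform, and is therefore smooth and convex. Differentiation and Bayes' rule give

$$\nabla\psi_a(b)=E(u\mid b,a)=b-\hat\beta.$$

This is Tweedie's formula (see Efron, 2011), with the ability in the role of the normal noise.

Consequently, $i\in R$ if and only if $b_i\,\partial_i\psi_a(b)<0$. Apply Lemma 2 conditionally on $a$, with $q=\phi$, and average over $a$. This proves (b). For normal errors, $u$ is independent of $a$ and $\nu_a=N(0,V)$. Then $\psi_a$ is even, which proves (a). □

Next we show that the binomial distribution is the true worst case. Let $e_1$ denote the first unit vector.

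**Theorem 2.** *Suppose that the first column of $V=(X^TX)^{-1}$ has no zero entry, and put $D_L:=\operatorname{diag}(1,L,\dots,L)$. In the normal model with design $XD_L$, the distribution of $N$ converges to $\operatorname{Bin}(p-1,\frac12)$ as $L\to\infty$.*

*Remark.* The worst case thus arises when one ability is measured much less precisely than the others. Positive loadings are no protection. For example, $X=I+\mathbf 1\mathbf 1^T$ gives $V=I-\frac{p+2}{(p+1)^2}\mathbf 1\mathbf 1^T$, which satisfies the hypothesis.

*Proof.* The design $XD_L$ has inverse cross-product matrix $V_L=D_L^{-1}VD_L^{-1}$, which tends to $V_{11}e_1e_1^T$. By (2), we may write $b=(I+V_L)^{1/2}z$ with one $z\sim N(0,I)$ for all $L$. Then

$$b\to\left(\sqrt{1+V_{11}}\,z_1,z_2,\dots,z_p\right)^T$$

and

$$D_L(b-\hat\beta)=VD_L^{-1}(I+V_L)^{-1/2}z\to\frac{z_1}{\sqrt{1+V_{11}}}\,Ve_1.$$

Almost surely, neither limit has a zero component. For all large $L$, therefore, $i\in R$ if and only if $V_{i1}z_1z_i<0$. This never holds for $i=1$. For $i=2,\dots,p$, these events are independent and have probability $\frac12$. □

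**Further consequences:**

- *Nonnormal errors.* Part (b) of Theorem 1 is also sharp. For the constant error $\epsilon=\eta X\mathbf 1$ with $\eta>0$, we have $b-\hat\beta=\eta\mathbf 1$. Hence $N$ tends in distribution to $\operatorname{Bin}(p,\frac12)$ as $\eta\to0$.
- *Comparing two test takers.* In the normal model, let $b$ and $b'$ belong to two independent persons. The estimate (2) is linear, and $(b-b')/\sqrt2$ is distributed as $b$. So (1) also bounds the number of dimensions on which shrinkage increases the lead of whoever has the higher MLE.

### 2.2. Case 2: Least Squares with a Monotone Penalty

The same binomial bound governs many nonlinear estimates. Call a function $\operatorname{pen}:\mathbb R^p\to[0,\infty]$ a *monotone penalty* if it is lower semicontinuous, finite at zero, and satisfies

$$\operatorname{pen}(\gamma)\le\operatorname{pen}(\gamma')\quad\text{whenever }|\gamma_i|\le|\gamma_i'|\text{ for all }i.$$

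This covers ridge, lasso and best subset penalties at any fixed level, as well as $\ell_q$-norm constraints and partially flat priors. Up to a term free of $\gamma$, the criterion $\|y-X\gamma\|^2+\operatorname{pen}(\gamma)$ equals

$$F_b(\gamma):=(b-\gamma)^TV^{-1}(b-\gamma)+\operatorname{pen}(\gamma).$$

Its minimizers form a nonempty compact set. In this subsection, $\hat\beta(b)$ denotes a minimizer of smallest Euclidean length.

**Theorem 3.** *Let $X$ have full column rank, let the penalty be monotone, and let $\hat\beta(b)$ be a minimizer of smallest length. In every sign class, the proportion of vectors $b$ with $N\ge m$ is at most $T_{p-1}(m)$.*

*Proof.* Define

$$\psi(b):=\left(-\min_\gamma F_b(\gamma),\ -\|\hat\beta(b)\|\right),$$

and order these pairs lexicographically. Since $F_{-b}(-\gamma)=F_b(\gamma)$, the map $\psi$ is even.

Let $J$ be a nonempty subset of $R(b)$, and consider the candidate $\gamma:=b^J+\hat\beta-b$, where $\hat\beta=\hat\beta(b)$. For $i\notin J$ we have $\gamma_i=\hat\beta_i$. For $i\in J$ we have $\gamma_i=\hat\beta_i-2b_i$, so that

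$$\hat\beta_i^2-\gamma_i^2=4b_i(\hat\beta_i-b_i)>0.$$

Thus $\|\gamma\|<\|\hat\beta\|$ and $\operatorname{pen}(\gamma)\le\operatorname{pen}(\hat\beta)$. As $b^J-\gamma=b-\hat\beta$, it follows that $F_{b^J}(\gamma)\le F_b(\hat\beta)$.

Either $\min F_{b^J}<\min F_b$, or the two minima agree and $\gamma$ is a minimizer of $F_{b^J}$ that is shorter than $\hat\beta$. In both cases $\psi(b^J)>\psi(b)$. Lemma 1 with $\omega=1$ completes the proof. □

Equality holds for the partially flat penalty $t\gamma_1^2$, $t>0$, which was examined in Sect. 2.4 of Jordan (2023). Here

$$\hat\beta=b-\frac{tb_1}{1+tV_{11}}Ve_1,$$

so $i\in R$ if and only if $V_{i1}b_1b_i<0$. If no $V_{i1}$ vanishes, the proportion in Theorem 3 is exactly $T_{p-1}(m)$ in every sign class.

**Corollary 1.** *In the setting of Theorem 3, let $\hat\beta(\cdot)$ be measurable. Suppose that $\beta$ has a density $q$ depending only on absolute values, and that $\epsilon$ has mean zero and covariance $I$. With $u=b-\beta$,*

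$$P(N\ge m)\le T_{p-1}(m)+\tfrac12\,E\int|q(x-u)-q(x)|\,dx.$$

*For fixed $q$, the last term tends to zero as $\operatorname{tr}V\to0$.*

*Proof.* If $b$ had density $q$, Theorem 3 and (3) would give the bound $T_{p-1}(m)$. Its actual density is $E\,q(x-u)$, and the last term bounds the total variation distance between the two. The integral is at most 2, and it tends to zero with $u$ by continuity of translation in $L^1$. Finally, $E\|u\|^2=\operatorname{tr}V$. □

For such populations, then, (1) holds in the limit of long tests, even if the penalty does not match the population.

### 2.3. Comparing Absolute Values

We return to the normal model. Let $N^*$ be the number of components with $|\hat\beta_i|>|b_i|$. Besides reverse shrinkage, this counts sign changes that end further from zero than they began. In particular, $N^*\ge N$.

Let $\rho:=1/(1+\lambda_{\max}(V))$. This is the smallest reliability of any linear combination of the components of $b$. Put

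$$c:=\frac{1-\sqrt\rho}{1+\sqrt\rho}\in(0,1).$$

**Theorem 4.** *In the normal model, the following holds.*

*(a) $E(N^*)\le(p-1)/2$.*

*(b) $P(N^*<m)\ge(1+c^2)^{-p/2}\,\bigl(1-T_{p-1}(m)\bigr)$ for $m=1,\dots,p$.*

*Remark.* By Theorem 2, part (a) is sharp. For $p=2$ it gives the sharp bound $P(N^*\ge1)\le\frac12$. Part (b) shows that $P(N^*=0)\ge2^{1-3p/2}$, however unreliable the test is.

*Proof.* Put $w:=(b+\hat\beta)/2$ and $B:=V(2I+V)^{-1}$. By (2),

$$b=(I+B)w,\qquad\hat\beta=(I-B)w,\qquad w\sim N\left(0,(I-B^2)^{-1}\right).$$

Hence $|\hat\beta_i|>|b_i|$ if and only if $w_i(Bw)_i<0$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $B$ satisfy

$$\lambda_1=\frac{1-\rho}{1+\rho}=\frac{2c}{1+c^2}. \tag{5}$$

(a) Let the columns of the orthogonal matrix $O$ be corresponding eigenvectors. Fix $i$ and put

$$s_l:=\sum_jO_{ij}^2\,\frac{\lambda_j^l}{1-\lambda_j^2},\qquad l=0,1,2.$$

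The correlation of $w_i$ and $(Bw)_i$ is $s_1/\sqrt{s_0s_2}$. We have

$$s_2\le\lambda_1s_1,\qquad s_0\le\frac1{1-\lambda_1^2},\qquad s_1\ge\frac{O_{i1}^2\lambda_1}{1-\lambda_1^2},$$

so this correlation is at least $|O_{i1}|$. With $\alpha_i:=\arcsin|O_{i1}|$, the bivariate normal orthant formula gives

$$P\bigl(w_i(Bw)_i<0\bigr)\le\tfrac12-\alpha_i/\pi.$$

It remains to show that $\sum_i\alpha_i\ge\pi/2$. If the sum were smaller, repeated use of

$$\sin^2(\alpha+\alpha')=\sin^2\alpha+\sin^2\alpha'+2\sin\alpha\sin\alpha'\cos(\alpha+\alpha')$$

would give $1=\sum_i\sin^2\alpha_i\le\sin^2(\sum_i\alpha_i)<1$, a contradiction.

(b) Put $G:=(1+c^2)I-2cB$. In the positive semidefinite order,

$$I-B^2\preceq G\preceq(1+c^2)(I-B^2).$$

The first inequality holds because the difference is $(B-cI)^2$, and the second follows from (5). Use the first to compare exponents and the second to compare determinants. It follows that the density of $w$ is everywhere at least $(1+c^2)^{-p/2}$ times the $N(0,G^{-1})$ density.

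The latter density has the form required in Lemma 2, with the even convex function $\psi(x)=c\,x^TBx$. Under it, fewer than $m$ of the products $x_i(Bx)_i$ are negative with probability at least $1-T_{p-1}(m)$. □

### 2.4. Shrinkage Overshoot

An *overshoot* is a change of sign, $b_i\hat\beta_i<0$. We call the shrinkage *proper* if every $\hat\beta_i$ lies between $0$ and $b_i$, so that neither effect occurs. The worst case now depends on the standard errors $v_i:=\sqrt{V_{ii}}$, and it can be found exactly.

**Theorem 5.** *Fix $v=(v_1,\dots,v_p)^T$ with positive entries, and let $Z\sim N(0,(I+vv^T)^{-1})$. In the normal model, the infimum of the probability of proper shrinkage over all designs with standard errors $v$ equals*

$$2\,P(Z_1>0,\dots,Z_p>0).$$

*Proof.* By (2), $b-\hat\beta=V\hat\beta$ and $\hat\beta\sim N(0,(I+V)^{-1})$. The shrinkage is proper if and only if $\hat\beta$ lies in

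$$C:=\{x:x_i(Vx)_i\ge0\text{ for all }i\}.$$

Every sign class $Q(r)$, $r\in(0,\infty)^p$, has at least two points in $C$. Indeed, if $x_i(Vx)_i<0$, then changing the sign of $x_i$ increases $x^TVx$. So a maximizer of $x^TVx$ on $Q(r)$ belongs to $C$, and so does its negative.

Since $|V_{ij}|\le v_iv_j$, we have $x^TVx\le(v^Tr)^2$ on $Q(r)$. Moreover,

$$\det(I+V)\ge1+\operatorname{tr}V=\det(I+vv^T).$$

The density of $\hat\beta$ at each point of $Q(r)$ is therefore at least the density of $Z$ at $r$. The lower bound follows from (3).

For sharpness, take $V=(1-\eta)vv^T+\eta\operatorname{diag}(v_1^2,\dots,v_p^2)$ and let $\eta\downarrow0$. The probability of proper shrinkage tends to the probability that $Z_i\,v^TZ\ge0$ for all $i$. Up to a null set, this event says that all $Z_i$ have the same sign. □

*Remark.* The result also applies to small changes of the shrinkage level. For $\hat\beta(t)=(X^TX+tI)^{-1}X^Ty$ we have $\hat\beta'(1)=-V(I+V)^{-1}\hat\beta$. Replace $V$ by $V(I+V)^{-1}$ in the definition of $C$. The same proof then gives the same infimum for the probability that $\hat\beta_i(1)\hat\beta_i'(1)\le0$ for all $i$.

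### 2.5. Outlook: Correlated Abilities

Independence cannot be dropped from Theorem 1. In two dimensions, the effect of a correlation on the worst case has a closed form.

**Theorem 6.** *Let $p=2$, $\epsilon\sim N(0,I)$ and $\beta\sim N(0,\Sigma)$, with unit variances and correlation $r\in(-1,1)$. For $\hat\beta=E(\beta\mid y)$, the supremum over all designs of full column rank is*

$$\sup_XP(N\ge1)=\frac12+\frac{\arcsin|r|}{\pi}.$$

*Proof.* Put $\tilde V:=\Sigma^{-1/2}V\Sigma^{-1/2}$ and $M:=\tilde V(I+\tilde V)^{-1}$. We may write $z:=\Sigma^{-1/2}b=(I+\tilde V)^{1/2}\xi$ with $\xi\sim N(0,I)$. If $a_1,a_2$ are the columns of $\Sigma^{1/2}$, then

$$b_i=a_i^Tz,\qquad b_i-\hat\beta_i=a_i^TMz.$$

The lines orthogonal to $a_1$ and $a_2$ divide the plane into four sectors, with angles $\theta:=\arccos|r|\le\pi/2$ and $\pi-\theta$. We have $N=0$ whenever $z$ and $Mz$ lie in a common closed sector.

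Let $h$ be a unit eigenvector of $\tilde V$ for its largest eigenvalue. Choose a closed convex cone $S$ of angle $\theta$ that contains $h$ and lies within one of the closed sectors. Both $M$ and $(I+\tilde V)^{1/2}$ have the form $\kappa I+\kappa'hh^T$ with $\kappa,\kappa'\ge0$. Since $h^Tx\ge0$ for $x\in S$, both matrices map $S$ into itself. Hence $\xi\in S\cup(-S)$ implies $N=0$, and $P(N=0)\ge\theta/\pi$.

For sharpness, let $S$ be a sector of angle $\theta$ and let $h$ be a unit vector in its interior. Take $\tilde V=\eta(hh^T+\eta I)$. As $\eta\downarrow0$, we get $z\to\xi$ and $Mz/\eta\to(h^T\xi)h$. For almost every $\xi$, therefore, $N=0$ holds for all small $\eta$ if $\xi\in S\cup(-S)$, and fails for all small $\eta$ otherwise. So $P(N=0)\to\theta/\pi$, and $1-\theta/\pi$ is the stated value. □

## 3. Numerical Illustrations

In Anna's test, $X^TX$ has diagonal entries 3 and off-diagonal entries 2. By (2),

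$$\hat\beta_1=\frac{4b_1+b_2}{6},\qquad\hat\beta_2=\frac{b_1+4b_2}{6}.$$

In IQ points above the mean, this maps $(18,6)$ to $(13,7)$ and $(18,-6)$ to $(11,-1)$. The verbal score is affected if and only if $b_2(2b_2-b_1)<0$, and the two factors have correlation $9/\sqrt{96}$. The corresponding event for the numerical score is disjoint from this one and equally likely. The prevalence is therefore $\frac2\pi\arccos(9/\sqrt{96})\approx0.26$, against a ceiling of $0.5$.

For $p=3$ and subscores of common reliability $\rho_0=1/(1+v_i^2)$, the vector $Z$ in Theorem 5 has correlations $-(1-\rho_0)/(2-\rho_0)$. The trivariate normal orthant formula then gives

$$\frac34+\frac3{2\pi}\arcsin\frac{1-\rho_0}{2-\rho_0}$$

as the supremum of the prevalence of improper shrinkage. Table 1 compares the three criteria.

**Table 1.** Upper bounds on the proportion of affected test takers in the normal model with $p=3$, rounded upward. Reliability means $\rho$ for Theorem 4 and $\rho_0$ for Theorem 5.

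| Reliability | Reverse shrinkage (Theorem 1, sharp) | Larger absolute value (Theorem 4) | Reverse shrinkage or overshoot (Theorem 5, sharp) |
|---|---|---|---|
| 0.9 | 0.750 | 0.751 | 0.794 |
| 0.7 | 0.750 | 0.753 | 0.862 |
| 0.5 | 0.750 | 0.761 | 0.913 |
| tending to 0 | 0.750 | 0.912 | 1 |

The first simulation of Jordan (2023), at shrinkage level $t=1$, is an instance of the normal model with $p=3$. Its figure of 38% estimates $P(N^*\ge1)$. By Theorem 2, other loadings could nearly double it. By Theorem 4, no test with $\rho\ge0.5$ could raise it above 76.1%. His other two simulations use fixed regression coefficients and an ordinal response model, respectively, and are not covered by our probability bounds.

## 4. Geometrical Explanation

In the normal model, the function in the proof of Theorem 1 is, up to a constant,

$$\psi(b)=\tfrac12\,b^T(X^TX+I)^{-1}b.$$

It plays two roles. Shrinkage moves $b$ by $-\nabla\psi(b)$. And within a sign class, the density of $b$ is proportional to $\exp(\psi(b))$.

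In two dimensions, Anna and her three mirror images are the corners of a rectangle centered at the prior mean. Opposite corners have the same value of $\psi$. If shrinkage pushes a component outward at some corner, then $\psi$ increases as that component is moved inward. By convexity, it keeps increasing until the neighboring corner is reached. Reverse shrinkage is therefore confined to the pair of opposite corners with the lower value of $\psi$. This is also the less probable pair, which gives the bound of one half.

In $p$ dimensions, the rectangle becomes a box. A corner with $m$ affected components is the unique lowest corner of an $m$-dimensional face. Lemma 1 limits the proportion of such corners, and it does so above every threshold on $\psi$. For this reason, giving more probability to the higher corners cannot break the bound.

## 5. Discussion

In the normal model, the worst-case prevalence of reverse shrinkage depends only on the number of dimensions. With two dimensions, at least half of the test takers are unaffected. With ten, the unaffected share can be arbitrarily close to 1 in 512. Even then, fewer than half of the individual scores are affected on average.

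Precision alone does not make the effect rare. In Theorem 2, all standard errors may be as small as we like, provided that one of them dominates. Our results concern the frequency of the effect, however, and in a precise test its size is typically small. A report on a test should therefore give both quantities.

Several questions remain open. We have not shown that the factor $(1+c^2)^{-p/2}$ in Theorem 4(b) can be removed for $p\ge3$, although we conjecture that it can. For a penalty that does not match the population, we have the exact count of Theorem 3, but the probability bound carries the error term of Corollary 1. Theorem 6 is restricted to two dimensions. Finally, our argument uses the location structure of the linear model, and it does not cover logistic or ordinal response models.

## Appendix: Counting Sign Patterns

The proof of Lemma 1 combines two ideas from algebraic combinatorics. The first is to bound the size of a family of sign patterns by attaching linearly independent polynomials of low degree to its members. For constant weights and without evenness, the lemma follows from the bound that Samei, Semukhin, Yang and Zilles (2012) proved algebraically for the recursive teaching dimension. The second is a dimension bound for polynomials supported on a given set, of the kind in Theorem 4.1 of Nie and Wang (2015). We derive the version we need by averaging. The second idea accommodates the weights, and a cancellation of degrees yields the sharp constant for even $\psi$.

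*Proof of Lemma 1.* Identify $Q$ with $\{-1,1\}^p$. The weight $\omega$ is a nonnegative linear combination of indicators of sets $U=\{x:\psi(x)\ge\tau\}$. It therefore suffices to fix such a set and to bound the size of

$$A:=\{x\in U:|R(x)|\ge m\}$$

by $T_p(m)|U|$, or by $T_{p-1}(m)|U|$ if $\psi$ is even. Put $d:=p-m$. For each $x\in A$, choose a set $H_x$ of $d$ indices whose complement lies in $R(x)$.

We first treat even $\psi$. If $m=p$, then $A$ is empty, because (4) would give $\psi(-x)>\psi(x)$. So assume $d\ge1$. Choose $A'\subseteq A$ containing no pair $\{x,-x\}$ and satisfying $|A|\le2|A'|$.

*Step 1: Polynomials.* For $x\in A'$, define a function on $Q$ by

$$f_x(z):=\prod_{i\in H_x}(x_iz_i+1)-\prod_{i\in H_x}(x_iz_i-1).$$

The terms of degrees $d,d-2,\dots$ cancel. Hence $f_x$ lies in the space $W$ spanned by the multilinear monomials of degrees $d-1,d-3,\dots$. By Pascal's rule,

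$$\dim W=\binom p{d-1}+\binom p{d-3}+\dots=\sum_{l=0}^{d-1}\binom{p-1}l=2^{p-1}T_{p-1}(m). \tag{6}$$

*Step 2: Support and independence.* We have $f_x(x)=2^d$. If $f_x(z)\ne0$, then $z$ agrees on $H_x$ with $x$ or with $-x$. Thus $z=\pm x^J$ for some $J\subseteq R(x)$. By (4) and evenness,

$$f_x(z)\ne0\quad\Longrightarrow\quad z=\pm x\ \text{ or }\ \psi(z)>\psi(x). \tag{7}$$

In particular, $f_x$ vanishes outside $U$.

Now consider a nontrivial linear combination of the $f_x$, $x\in A'$. Among the points with a nonzero coefficient, choose $x_0$ with the smallest value of $\psi$. By (7), all other terms vanish at $x_0$, whereas $f_{x_0}(x_0)\ne0$. So the $f_x$ are linearly independent. They span a subspace $W_0\subseteq W$ of dimension $|A'|$, whose members vanish outside $U$.

*Step 3: Averaging.* The point evaluations span the dual space of $W$. Hence there is a set $K\subseteq Q$ with $|K|=\dim W$ such that only the zero element of $W$ vanishes on $K$.

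For $g\in Q$, let $gK$ be the set of componentwise products of $g$ with the points of $K$. Changing signs of variables maps $W$ onto itself, so only the zero element of $W$ vanishes on $gK$. A member of $W_0$ is therefore determined by its values on $U\cap gK$. This gives

$$|A'|\le|U\cap gK|\quad\text{for every }g\in Q.$$

The average of the right-hand side over $g$ is $|U||K|/2^p$. With (6), we obtain

$$|A|\le2|A'|\le2^{1-p}\,|U|\dim W=T_{p-1}(m)\,|U|.$$

For general $\psi$, take $A'=A$ and $f_x(z):=\prod_{i\in H_x}(x_iz_i+1)$, where $d=0$ is now allowed. Let $W$ be the space of all multilinear polynomials of degree at most $d$, which has dimension $2^pT_p(m)$. Implication (7) holds with $z=x$ in place of $z=\pm x$. Steps 2 and 3 then give $|A|\le2^{-p}|U|\dim W=T_p(m)|U|$. □

*Proof of Lemma 2.* Put $R(x):=\{i:x_i\,\partial_i\psi(x)<0\}$. For nonempty $J\subseteq R(x)$, convexity gives

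$$\psi(x^J)\ge\psi(x)-2\sum_{i\in J}x_i\,\partial_i\psi(x)>\psi(x),$$

so (4) holds. On each sign class $q$ is constant, and the density of $Z$ is thus a nondecreasing function of $\psi$. Apply Lemma 1 with this density as the weight, and integrate using (3). □
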